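# When Is Hardness a Symmetry? Gradient Descent in Two-Layer Networks with Reused and Correlated Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the symmetries of a multi-index target account for all the directions that gradient descent (GD) misses in finitely many steps, when the batch size is proportional to the dimension. The answer depends on how successive batches are correlated. It is negative for a reused batch: we exhibit a polynomial of three variables that has no symmetry and of which nothing is learned. It is also negative when the batches form a Markov chain. It is positive, for every target, under almost every correlation pattern, and under every stationary correlation that decays like an irrational power of time. In these cases square-loss GD on a two-layer network, with generic hyperparameters, weakly recovers exactly the subspace fixed by the symmetry group of the target, whatever its information, leap or generative exponent. Three generically correlated batches suffice for every single-index target that is not even. The proof combines a dynamical mean-field theory (DMFT) for correlated batches with the invariant theory of the orthogonal group.

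## 1 Introduction

Gaussian multi-index models have become a standard test of how neural networks find low-dimensional structure. When every gradient step uses fresh samples, the difficulty of a target is measured by its information or leap exponent (Ben Arous et al., 2021; Abbe et al., 2023). Dandi et al. (2024) showed that a second step on the same batch of $O(d)$ samples escapes these exponents, because it implicitly transforms the labels. Some directions remain hard, namely those with which no function of the label correlates. All their examples of hard directions come from a symmetry of the target, and they leave open whether there are others. They also suggest that correlated samples should act like reused ones.

These two remarks lead to our question: *for which ways of correlating the batches is symmetry the only obstruction to learning in finitely many steps?*

Exact reuse is not one of them, even for polynomial targets, and neither is Markovian drift. Both turn out to be exceptional. For almost every correlation pattern, including patterns arbitrarily close to reuse or to independence, GD finds every direction that symmetry allows. Correlated batches can therefore teach a network more than a reused batch does. The reason is that reuse exposes the powers of one label, whereas correlation exposes products of different labels, and these products contain all the orthogonal invariants of the target.

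## 2 Setting and main contributions

Fix a number of steps $T$ and a $T\times T$ correlation matrix $\Sigma$. The inputs $z_{t,\nu}\in\mathbb R^d$, for $t\in[T]$ and $\nu\in[n]$, are centered and jointly Gaussian, and are labeled by a target $g:\mathbb R^k\to\mathbb R$:

$$\mathbb E[z_{s,\nu}z_{t,\nu'}^\top]=\delta_{\nu\nu'}\Sigma_{st}I_d,\qquad y_{t,\nu}=g\big(W^\star z_{t,\nu}/\sqrt d\big).\tag{1}$$

Thus the data are $n$ independent trajectories, and batch $t$ collects their positions at time $t$. Each batch alone is an i.i.d. standard Gaussian sample. The choice $\Sigma=I$ gives one-pass training, and the all-ones matrix gives exact reuse.

The student has $p$ neurons and a fixed second layer $a\in\mathbb R^p$. Its first layer $W$, with rows $w_j$, takes one step per batch:

$$W^{(t+1)}=W^{(t)}-\eta\gamma_t\,\nabla_W\frac12\sum_{\nu=1}^n\Big(y_{t,\nu}-\sum_{j=1}^pa_j\,\sigma\big(\langle w_j,z_{t,\nu}\rangle/\sqrt d\big)\Big)^2\bigg|_{W=W^{(t)}}.\tag{2}$$

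Here $\eta$ is the learning rate and $\gamma\in\mathbb R^T$ is its schedule. The matrices $W^\star\in\mathbb R^{k\times d}$ and $W^{(1)}\in\mathbb R^{p\times d}$ have i.i.d. $\mathcal N(0,1)$ entries, independent of each other and of the inputs. We let $n,d\to\infty$ with $n/d\to\alpha>0$ and everything else fixed.

**Assumption 2.1.** The target $g$ is Borel and polynomially bounded. The activation $\sigma$ is locally Lipschitz, with a polynomially bounded Borel derivative $\sigma'$. For $\xi\sim\mathcal N(0,1)$, both $\kappa_1=\mathbb E\,\sigma'(\xi)$ and $\kappa_2=\mathbb E\,\xi\sigma'(\xi)$ are nonzero.

This assumption is in force throughout. It allows discontinuous targets and the ReLU, softplus and GELU activations. Proposition 4.1 shows that the overlap $W^{(t)}W^{\star\top}/d$ converges to a deterministic matrix $M_t\in\mathbb R^{p\times k}$. We call the row space of $M_{T+1}$ the *learned subspace* $\mathcal L_T\subseteq\mathbb R^k$. Every direction in it is weakly recovered.

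Our **main contributions** are the following.

- We determine the learned subspace of every target under generic and under power-law correlations. After enough steps, it is the fixed space of the target's symmetry group (Theorem 3.2).
- We show that this description fails for reused batches and for Markovian batches, already for polynomial targets (Theorem 3.3).
- We show that three steps suffice for single-index targets and two do not, and that no bound on the number of steps exists for two-index targets (Proposition 3.4).
- We derive the DMFT equations for correlated batches and expand them without assuming that the target or the activation is smooth.

**Other related works.** The benefit of reuse was extended to small batches by Arnaboldi et al. (2024) and Lee et al. (2024). The latter prove that a non-even polynomial of one variable has a power of information exponent one, so hardness is symmetry for single-index polynomials. For general targets and independent samples, the limits of efficient learning are described by the generative exponent and the generative leap (Damian et al., 2024, 2025). The directions accessible in finitely many steps are described through conditional expectations by Troiani et al. (2024) and Montanari and Wang (2026).

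Correlated examples are known to help on the hypercube (Bshouty et al., 2005). The closest result on training is that of Cornacchia et al. (2026), who learn juntas from a random walk with essentially linearly many samples, using a temporal-difference loss. We keep the ordinary square loss, treat all Gaussian multi-index targets, and identify the learned subspace exactly.

The closest algebraic result is that of Assaad (2026a). He combines Wick's formula with invariant theory to show that moments at correlated Gaussian points determine a polynomial up to an orthogonal map. See also Assaad (2026b) on reconstruction from a scalar process. Our Lemma A.3 is a vector-valued analogue, proved with the same two tools. It has to cover non-polynomial targets and, unlike Assaad (2026a), it cannot vary the variances.

## 3 Statement of the results

### 3.1 Finite-T learnable directions

**Definition 3.1.** The symmetry group of the target and its fixed space are

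$$G=\{O\in O(k):g\circ O=g\ \text{a.e.}\},\qquad V=\{v\in\mathbb R^k:Ov=v\ \text{for all }O\in G\}.$$

Dandi et al. (2024) write $A^\star$ for the directions uncorrelated with all analytic functions of the label, and $OE^\star$ for the span of the directions reversed by some symmetry. One always has $OE^\star\subseteq V^\perp\subseteq A^\star$. The space $V^\perp$ is everything that orthogonal symmetries can explain. It also accounts for rotations of odd order, which reverse no direction.

**Theorem 3.2.** *For every choice of parameters, $\mathcal L_T\subseteq V$. Conversely, fix any $\alpha>0$ and $p\ge\dim V$.*

*(i) **Generic correlations.** There is an $N$, depending only on $g$, with the following property. For every $T\ge N$, the constant schedule $\gamma\equiv1$, and Lebesgue-almost every $(\Sigma,a)$,*

$$\mathcal L_T=V\quad\text{for all sufficiently small }\eta>0.\tag{3}$$

*(ii) **Power-law correlations.** Let $\Sigma_{st}=\rho(|s-t|)$ for a stationary correlation function with $\rho(u)\sim c\,u^{-\beta}$ as $u\to\infty$, where $c\ne0$ and $\beta>0$ is irrational. Then (3) holds for every sufficiently large $T$ and almost every $(\gamma,a)$.*

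*If moreover $\sigma'$ is bounded and $g$ grows at most linearly, then in both cases $\mathcal L_T=V$ for all $\eta>0$ outside a discrete set.*

In part (ii), a single explicit stream works for all targets. An example is $\rho(u)=(1+\delta u)^{-\sqrt2}$ with any $\delta>0$. It approaches exact reuse as $\delta\to0$ and fresh batches as $\delta\to\infty$. The condition on $\gamma$ holds almost surely if the step sizes are drawn from any density.

### 3.2 Hard directions without symmetries

We call the batches *Markovian* if $z_{t+1,\nu}=\rho_tz_{t,\nu}+\sqrt{1-\rho_t^2}\,z'_{t,\nu}$, with fresh Gaussian vectors $z'_{t,\nu}$ and arbitrary $\rho_t\in[-1,1]$.

Our first example twists the cubic $\chi(x)=x_1x_2x_3$ by a rotation that depends on the radius. With $e=(1,2,3)$, put

$$g_{\rm twist}(x)=\chi\Big((1-14|x|^4)\,x+2|x|^4\langle e,x\rangle\,e+2|x|^2\,e\times x\Big),\qquad x\in\mathbb R^3.$$

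The second uses the Hopf map of a pair of quaternions $q=(q',q'')\in\mathbb H^2=\mathbb R^8$,

$$H(q)=\big(|q'|^2-|q''|^2,\ 2q'\overline{q''}\big)=(H_0,\dots,H_4)\in\mathbb R^5.$$

For $(s,q)\in\mathbb R\times\mathbb R^8$, put

$$g_{\rm Hopf}(s,q)=sH_0+H_1+s^2H_2+s^4H_3+s^6H_4.$$

**Theorem 3.3.** *The following hold for all $T,p,\alpha,a,\eta,\gamma$ and $\sigma$.*

*(i) The polynomial $g_{\rm twist}$ has $G=\{I\}$, so $V=\mathbb R^3$. Yet $\mathbb E[x\mid g_{\rm twist}(x)]=0$ for standard Gaussian $x$, and $\mathcal L_T=\{0\}$ under exact reuse.*

*(ii) For $g_{\rm Hopf}$, the space $V$ is the $s$-axis. Yet $\mathcal L_T=\{0\}$ for all Markovian batches.*

In part (i) the gap is as large as possible: $V^\perp=\{0\}$, while $A^\star$ is the whole target space. Part (ii) shows that Theorem 3.2(ii) becomes false if the power law is replaced by $\rho(u)=\rho_0^u$.

### 3.3 Comparison between fresh, reused and correlated batches

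**Proposition 3.4.** *(i) If $k=1$ and $g$ is not a.e. even, then $V=\mathbb R$ and Theorem 3.2(i) holds with $N=3$.*

*(ii) For every $k^\star\ge2$ there is an odd step function $g:\mathbb R\to\{\pm1\}$, of generative exponent at least $k^\star$, for which $\mathcal L_T=\{0\}$ in each of three cases: fresh batches and any $T$; a reused batch and any $T$; any $\Sigma$ and $T=2$.*

*(iii) For every $T$ there is a target $g:\mathbb R^2\to\{\pm1\}$ with $V\ne\{0\}$ and $\mathcal L_T=\{0\}$ for every $\Sigma$.*

For the targets in (ii), independent samples are subject to statistical-query and low-degree lower bounds of order $d^{k^\star/2}$ (Damian et al., 2024). By (i), one ReLU neuron weakly recovers the same targets from three generically correlated batches of size $\alpha d$, for any $\alpha>0$ and almost any learning rate.

## 4 Main proof ideas

### 4.1 Products of labels: heuristic argument

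This subsection is only motivation. Step $s$ moves a neuron along $z_{s,\nu}$ by an amount proportional to $y_{s,\nu}$. A later point of the same trajectory satisfies $\langle z_{t,\nu},z_{s,\nu}\rangle/d\approx\Sigma_{st}$, so its pre-activation inherits a term of order one proportional to $\Sigma_{st}y_{s,\nu}$. This is the "hidden progress" of Dandi et al. (2024), except that the inherited label now differs from the current one. After $r$ steps, the overlap should contain the vector

$$\Phi_r(\Sigma)=\mathbb E\big[g(x_1)\cdots g(x_r)\,x_r\big],\qquad(x_1,\dots,x_r)\sim\mathcal N(0,\Sigma\otimes I_k).$$

As a function of $\Sigma$, this is a generating series for contractions of the Hermite tensors of $g$. By invariant theory, these contractions span $V$. Exact reuse evaluates the series at a single point, where the contractions can cancel.

The main task is to show that the rest of the dynamics cannot cancel $\Phi_r$. We do so by reading monomials in $\Sigma$ as graphs on the time steps. The terms that involve a single trajectory give connected graphs, and all the others give disconnected graphs.

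### 4.2 Characterization of the dynamics

Put $B_t=\eta\gamma_t\operatorname{diag}(a)$. Let $(x_t)_{t\le T}\sim\mathcal N(0,\Sigma\otimes I_k)$ and $y_t=g(x_t)$. The effective pre-activations $h_t\in\mathbb R^p$ and the overlaps obey

$$h_t=\xi_t+M_tx_t+\sum_{s<t}\Sigma_{ts}R_{ts}B_su_s,\qquad u_t=\big(y_t-\langle a,\sigma(h_t)\rangle\big)\,\sigma'(h_t),\tag{4}$$

$$M_{t+1}=M_t+\alpha B_t\,\mathbb E[u_tx_t^\top],\qquad M_1=0.\tag{5}$$

Here $\xi$ is a centered Gaussian process independent of $x$, with $\mathbb E[\xi_t\xi_s^\top]=\Sigma_{ts}Q_{ts}$. The matrices $Q_{ts}=\mathbb E[\theta_t\theta_s^\top]$ come from the effective weights

$$\theta_{t+1}=\theta_t+B_t\Big(\zeta_t+\alpha\sum_{s\le t}\Sigma_{ts}D_{ts}\theta_s\Big),\qquad\theta_1\sim\mathcal N(0,I_p).\tag{6}$$

The process $\zeta$ is centered Gaussian and independent of $\theta_1$, with $\mathbb E[\zeta_t\zeta_s^\top]=\alpha\Sigma_{ts}\mathbb E[u_tu_s^\top]$. The matrices $D_{ts}$ are any coefficients for which $\sum_{s\le t}D_{ts}\xi_s$ is the linear regression of $u_t$ on $\xi_1,\dots,\xi_t$. Finally,

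$$R_{s+1,s}=I_p,\qquad R_{t+1,s}=R_{ts}+\alpha B_t\sum_{s<s'\le t}\Sigma_{ts'}D_{ts'}R_{s's}\quad(t>s),\tag{7}$$

so that $R_{ts}B_s$ is the coefficient of $\zeta_s$ in $\theta_t$.

**Proposition 4.1.** *For every $t\le T+1$, almost surely, $W^{(t)}W^{\star\top}/d\to M_t$ and $W^{(t)}W^{(t)\top}/d\to Q_{tt}+M_tM_t^\top$.*

For the all-ones matrix $\Sigma$, these are the usual DMFT equations (Celentano et al., 2021; Gerbelot et al., 2024).

## 5 Conclusions

Symmetry is a complete explanation of finite-time hardness for generic and for power-law correlations. It is not a complete explanation for reused or Markovian batches.

Our results concern weak recovery after a number of steps that does not grow with $d$. We give no lower bound on the size of the limiting overlap, and the negative results say nothing about longer training. We do not know whether Theorem 3.2(ii) holds for rational $\beta$ or for a constant schedule, nor whether Theorem 3.3(i) has a polynomial analogue in two variables.

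## Appendix A. Mathematical proofs

### A.1 Notations

We write $\varphi_K$ for the density of $\mathcal N(0,K)$, and $\Sigma_S$ for the principal submatrix of $\Sigma$ on a set $S$ of times. Functions of $\Sigma$ are functions of the entries $\Sigma_{st}$ with $s<t$. The positive definite correlation matrices form a convex open set in these coordinates. Taylor series in $\Sigma$ are always taken at $\Sigma=I$.

We identify a monomial $\prod\Sigma_{st}^{e_{st}}$ with the multigraph that has $e_{st}$ edges between $s$ and $t$. The monomial *touches* the endpoints of its edges. It *connects* $S$ if it touches exactly $S$ and its graph on $S$ is connected.

We also allow $B_t=\operatorname{diag}(b_{t1},\dots,b_{tp})$ with $b$ unrelated to $a$. Let $X_t$ be the matrix with rows $z_{t,\nu}/\sqrt d$. Let $U_t\in\mathbb R^{n\times p}$ have rows $(y-\langle a,\sigma(h)\rangle)\sigma'(h)$, evaluated at the labels and pre-activations of batch $t$. The update is then

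$$W^{(t+1)\top}=W^{(t)\top}+X_t^\top U_tB_t,\tag{8}$$

which is (2) when $b_{tj}=\eta\gamma_ta_j$.

### A.2 Derivation of the exact asymptotics

We use the following master theorem.

**Theorem A.1** (Yang, 2020, Theorem 2.10 and Remark 2.12, with Appendix F for unequal dimensions). *Let $Z_1,\dots,Z_T$ be independent $n\times d$ matrices with i.i.d. $\mathcal N(0,1/d)$ entries. Start from finitely many independent standard Gaussian vectors in $\mathbb R^d$. Build finitely many further vectors, either by multiplying by some $Z_i$ or $Z_i^\top$, or by applying a polynomially bounded function coordinatewise. Then coordinate averages of polynomially bounded functions of these vectors converge almost surely to the corresponding expectations, with each vector $v$ replaced by a random variable $[v]$.*

*Initial vectors give independent standard Gaussians, and coordinatewise functions act on the variables. A product $o$ has $[o]=\hat o+\dot o$, defined as follows.*

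- *The hat variables are centered and jointly Gaussian. They are independent of the initial variables and independent across the $2T$ matrices $Z_i,Z_i^\top$. They satisfy $\mathbb E\,\widehat{Z_iv}\,\widehat{Z_iv'}=\mathbb E[v][v']$ and $\mathbb E\,\widehat{Z_i^\top u}\,\widehat{Z_i^\top u'}=\alpha\,\mathbb E[u][u']$.*
- *For $o=Z_iv$, the correction $\dot o$ is the linear combination of the $[u]$, over earlier products $Z_i^\top u$, such that $\alpha\,\mathbb E\,\dot o\,[u]=\mathbb E\,[v]\,\widehat{Z_i^\top u}$ for each of them.*
- *For $o=Z_i^\top u$, it is the linear combination of the $[v]$, over earlier products $Z_iv$, such that $\mathbb E\,\dot o\,[v]=\alpha\,\mathbb E\,[u]\,\widehat{Z_iv}$ for each of them.*

**Proof of Proposition 4.1, for arbitrary $b$ and $a$.** Write $\Sigma=\Lambda\Lambda^\top$ and $X_t=\sum_i\Lambda_{ti}Z_i$. Then (8) is a computation of the above type, in which we form all the products $Z_iW^{\star\top}$ first.

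Let $\mathsf w^\star\in\mathbb R^k$ and $\mathsf w_t\in\mathbb R^p$ be the variables attached to $W^\star$ and $W^{(t)}$. They are jointly Gaussian, since only linear operations act on vectors of $\mathbb R^d$. The limiting overlap is $M_t=\mathbb E[\mathsf w_t\mathsf w^{\star\top}]$, and $\theta_t=\mathsf w_t-M_t\mathsf w^\star$ is independent of $\mathsf w^\star$.

Denote the hat variables of $Z_iW^{\star\top}$, $Z_iW^{(t)\top}$ and $Z_i^\top U_t$ by $x^i$, $M_tx^i+\xi^i_t$ and $\zeta^i_t$. The $\xi^i_t$ are independent of all the $x^j$, and $\mathbb E[\xi^i_t\xi_s^{j\top}]=\delta_{ij}Q_{ts}$. Summing $x^i,\xi^i_t,\zeta^i_t$ against $\Lambda_{ti}$ gives processes $x_t,\xi_t,\zeta_t$ with the stated covariances.

Suppose that (6) describes $\theta_1,\dots,\theta_t$. Then

$$\mathbb E[\mathsf w_t\zeta_s^{i\top}]=\alpha\sum_{s'<t}\Lambda_{s'i}R_{ts'}B_{s'}\,\mathbb E[u_{s'}u_s^\top].$$

So the correction of $Z_iW^{(t)\top}$ is $\sum_{s<t}\Lambda_{si}R_{ts}B_su_s$. Summing against $\Lambda_{ti}$ gives (4).

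In particular, $u_t$ is a function of $x$ and $\xi_1,\dots,\xi_t$. The conditional mean of $\xi^i_s$ given these variables is linear in $\xi_1,\dots,\xi_t$. Hence $\mathbb E[u_t\xi_s^{i\top}]=\sum_{s'\le t}\Lambda_{s'i}D_{ts'}Q_{s's}$, and the correction of $Z_i^\top U_t$ is

$$\alpha\sum_{s\le t}\Lambda_{si}D_{ts}\theta_s+\alpha\,\mathbb E[u_tx^{i\top}]\,\mathsf w^\star.$$

Sum against $\Lambda_{ti}$ and insert in (8). The component along $\mathsf w^\star$ gives (5), and the remainder gives (6). ∎

Two consequences hold for all $b,a,\Sigma$.

**(F1)** *The rows of every $M_t$ lie in $V$.* Let $O\in G$ and suppose that $M_sO=M_s$ for $s\le t$. Replacing every $x_s$ by $Ox_s$ preserves the law of $(x,\xi)$ and, by (4), leaves $u_t$ unchanged. So $\mathbb E[u_tx_t^\top]=\mathbb E[u_tx_t^\top]O^\top$, and (5) completes the induction.

**(F2)** *If $\mathbb E[x_t\mid y_1,\dots,y_T]=0$ for all $t\le T$, then $\mathcal L_T=\{0\}$.* If $M_s=0$ for $s\le t$, then $u_t$ is a function of $(y,\xi)$. Since $\xi$ is independent of $x$, we get $\mathbb E[u_tx_t^\top]=0$, and so $M_{t+1}=0$.

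### A.3 Regularity and locality of the order parameters

Let $\Sigma\succ0$. Write $\omega=(M,R,Q)$ for the order parameters, and $K_t=(\Sigma_{ss'}Q_{ss'})_{s,s'\le t}$ for the covariance of $(\xi_1,\dots,\xi_t)$.

Given $x$, equation (4) translates each $\xi_s$ by a function of the earlier coordinates. By Fubini's theorem, the bijection $\xi\mapsto h$ preserves Lebesgue measure. If $K_t\succ0$, the variables $(x_s,h_s)_{s\le t}$ therefore have the density

$$f(x,h)=\varphi_{\Sigma_{[t]}\otimes I_k}(x)\;\varphi_{K_t}\Big(\big(h_s-M_sx_s-\textstyle\sum_{s'<s}\Sigma_{ss'}R_{ss'}B_{s'}u_{s'}\big)_{s\le t}\Big),\tag{9}$$

where $u_{s'}$ is the function of $(y_{s'},h_{s'})$ in (4). No parameter appears inside $g$, $\sigma$ or $\sigma'$ in this formula, which is why they need not be smooth.

**Lemma A.2.** *Let $\Sigma\succ0$.*

*(a) Regard $(b,a,\omega)$ in (4) as free parameters with $K_t\succ0$. For polynomially bounded Borel $F$, the expectation $\mathbb EF(x,h)$ is $C^\infty$ in these parameters, and its derivatives are obtained by differentiating (9).*

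*(b) The actual order parameters $\omega(b,a;\Sigma)$ are $C^\infty$ in $(b,a)$ near $\{b=0\}$. Their $b$-derivatives at $b=0$ are polynomials in $a$, with coefficients real-analytic in $\Sigma$.*

*(c) If $B_s=0$ for all $s\notin S$, then $\omega$ depends on $\Sigma$ only through $\Sigma_S$.*

*(d) Suppose that $\sigma'$ is bounded, that $g$ grows at most linearly, and that $b_{tj}=\eta\gamma_ta_j$ with all $\gamma_t,a_j\ne0$. Then $\omega$ is real-analytic in $\eta\in\mathbb R$.*

**Proof.** (a) Each partial derivative of $\log f$ is a polynomial in $x,y,h,\sigma(h),\sigma'(h)$. Its coefficients are polynomials in the parameters, $\Sigma$ and $K_t^{-1}$. By (4), every moment of $(x,h)$ is bounded locally uniformly in the parameters. Together with Scheffé's lemma, this shows that $\mathbb EF$ is continuous. Integrating $\partial f=f\,\partial\log f$ along a segment and using Fubini's theorem gives $\partial\,\mathbb EF=\mathbb E[F\,\partial\log f]$. This is a finite combination of expectations of the same type with smooth coefficients, so the argument iterates.

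(b) At $b=0$ we have $M_t=0$, $R_{ts}=Q_{ts}=I_p$ and $K_t=\Sigma_{[t]}\otimes I_p\succ0$. Also $(D_{ts})_s=\mathbb E[u_t\xi^\top]K_t^{-1}$, where $\xi$ is the argument of $\varphi_{K_t}$ in (9). So (5)–(7) express the order parameters at time $t+1$ polynomially through $b,a,\Sigma,K_t^{-1}$, the earlier order parameters, and expectations covered by (a). Smoothness follows by induction.

The same induction shows that the derivatives at $b=0$ are polynomials in $a$, $\Sigma$, the matrices $\Sigma_{[t]}^{-1}$, and integrals of fixed polynomially bounded functions against $\mathcal N(0,\Sigma\otimes I_{k+p})$. Such integrals are analytic in $\Sigma\succ0$.

(c) We argue by induction on $t$. For $t\notin S$, the recursions (5)–(7) do not move. For $t\in S$, the variable $u_t$ is a function of $(x_s,\xi_s)_{s\in S,\,s\le t}$, and both this function and the law of its arguments involve only $\Sigma_S$. Since $\xi$ is Gaussian, the regression of $u_t$ has $D_{ts}=0$ for $s\notin S$. Hence the updates involve only $\Sigma_S$.

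(d) Assume that the order parameters up to time $t$ are analytic in $\eta$, and that $Q_{ss}\succ0$ for all $s\le t$ and all $\eta$. Let $\lambda>0$ be the least eigenvalue of $\Sigma$. The Schur product theorem gives $K_t\succeq\lambda\operatorname{diag}(Q_{11},\dots,Q_{tt})\succ0$.

The growth assumptions give $|u_s|\le C(1+|x|+|h|)$ and $|h|\le C(1+|x|+|\xi|)$. A complex perturbation of size $\delta$ of the parameters therefore multiplies $|f|$ by at most $C\exp(C\delta(1+|x|^2+|\xi|^2))$. For small $\delta$ this factor is integrable, even after multiplication by a polynomial. So the expectations in (a) are analytic, and so are the order parameters at time $t+1$.

It remains to prove $Q_{t+1,t+1}\succ0$, which is clear for $\eta=0$. The coefficient of $\zeta_t$ in $\theta_{t+1}$ is $B_t$. The Schur bound for the covariance of $\zeta$ thus gives $Q_{t+1,t+1}\succeq\alpha\lambda B_t\mathbb E[u_tu_t^\top]B_t$, and it suffices to show that $\mathbb E[u_tu_t^\top]\succ0$.

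Suppose that $\langle v,u_t\rangle=0$ almost surely. Since $f>0$, there is a $y$ such that $(y-\langle a,\sigma(h)\rangle)\langle v,\sigma'(h)\rangle=0$ for a.e. $h\in\mathbb R^p$. The gradient of a Lipschitz function vanishes a.e. on each level set, so $\sigma'(h)=0$ a.e. where the first factor vanishes. Hence $\langle v,\sigma'(h)\rangle=0$ a.e. Integrating against $h_j\varphi_I(h)$ gives $v_j\kappa_2=0$, so $v=0$. ∎

### A.4 Products of labels span the fixed space

Let $L_r$ be the span of the vectors $\Phi_r(\Sigma)$ over all positive definite $r\times r$ correlation matrices. Let $C_j=(-1)^j\int g\,\nabla^j\varphi_{I_k}$ be the $j$-th Hermite tensor of $g$.

A *diagram* is a vector obtained from finitely many of the tensors $C_j$, called its vertices, by contracting all indices but one in pairs. It is *loopless* if no contracted pair belongs to a single vertex.

**Lemma A.3.** *Every loopless diagram with $r$ vertices lies in $L_r$. Moreover, $L_r\subseteq L_{r+2}$ and $\sum_rL_r=V$.*

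**Proof.** *Loopless diagrams.* Let $(x_0,\dots,x_r)$ have any positive definite correlation matrix. The conditional mean of $x_0$ given $x_1,\dots,x_r$ is a scalar combination of them. After relabeling, each $\mathbb E[y_1\cdots y_rx_s]$ is a value of $\Phi_r$. Hence $\mathbb E[y_1\cdots y_rx_0]$ lies in $L_r$, and so do all its derivatives in the correlations.

On the Gaussian density, $\partial/\partial\Sigma_{st}$ acts as $\nabla_{x_s}\!\cdot\nabla_{x_t}$. Given a loopless diagram on the vertices $1,\dots,r$, differentiate once in $\Sigma_{st}$ for each contraction between $s$ and $t$. Differentiate also once in $\Sigma_{0s}$, where $s$ carries the free index. At $\Sigma=I$ the integral factorizes, and the result is the diagram.

*The inclusions.* If $g=0$ a.e., there is nothing to prove. Otherwise, adjoin two points that are independent of the others and have mutual correlation $1/2$. This multiplies $\Phi_r$ by $\sum_{j\ge0}2^{-j}\|C_j\|^2/j!>0$, so $L_r\subseteq L_{r+2}$. Applying $O\in G$ to all the $x_s$ shows that $L_r\subseteq V$.

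*The space $V$ is spanned by diagrams.* The group $G$ is the common stabilizer of all the $C_j$. By Hilbert's basis theorem, it is the stabilizer of $\mathbf C=(C_1,\dots,C_J)$ for some $J$. Let $v\in V$. The map $O\mathbf C\mapsto Ov$ is then well defined and continuous on the compact orbit of $\mathbf C$. Approximate it uniformly within $\varepsilon$ by a polynomial map $F$, and average over Haar measure:

$$\bar F(\mathbf T)=\int_{O(k)}O^{-1}F(O\mathbf T)\,dO.$$

Then $|\bar F(\mathbf C)-v|\le\varepsilon$. The function $\langle\bar F(\mathbf T),v'\rangle$ is an $O(k)$-invariant polynomial in $(\mathbf T,v')$ that is linear in $v'$. By the first fundamental theorem (Weyl, 1939), invariant polynomials of tensors are linear combinations of complete contractions. So $\bar F(\mathbf C)$ lies in the span of the diagrams. This span is closed, so it contains $v$.

*Removing loops.* Let $\Gamma$ be the sum over $1\le j\le J$ of the matrices obtained by contracting two copies of $C_j$ along $j-1$ indices. Each summand is positive semidefinite. The orthogonal projection $\Pi$ onto the range of $\Gamma$ therefore leaves every $C_j$ with $1\le j\le J$ unchanged when applied to one index. Also, $\Pi$ is a polynomial in $\Gamma$ without constant term. Insert $\Pi$ in every loop of a diagram and expand. Each loop becomes a chain of new vertices, so the diagram is a linear combination of loopless ones. ∎

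### A.5 The connected part of the overlap

Take $p=1$ and $a=0$ in (8), and write $m(b_1,\dots,b_T)=M_{T+1}^\top\in V$. For $S\subseteq[T]$, put $\partial_S=\prod_{s\in S}\partial/\partial b_s$.

**Lemma A.4.** *Let $|S|=r\ge2$. In the Taylor series of $\partial_Sm(0)$ in $\Sigma$, the coefficients of the monomials that connect $S$ span $L_r$.*

**Proof.** Steps with $b_s=0$ can be deleted from (8), so we may assume that $S=[r]=[T]$. Let $\Psi(b,\omega)=\mathbb E[u_rx_r]$, viewed as a function of free parameters as in Lemma A.2(a). Only the last increment in (5) depends on $b_r$. Hence

$$\partial_Sm(0)=\alpha\,\partial_{[r-1]}\big[\Psi(b,\omega(b))\big]_{b=0}.$$

Expand by the chain rule. In each term, let $S''\subseteq[r-1]$ be the set of $s$ for which $\partial/\partial b_s$ falls on $\omega$, and put $S'=[r]\setminus S''$.

Suppose first that $S''\ne\emptyset$. The term is a product of two factors. One consists of derivatives of $\omega$ in the variables $b_s$ with $s\in S''$, and it depends only on $\Sigma_{S''}$ by Lemma A.2(c). The other is a derivative of $\Psi$ in $\omega$ and in the remaining $b_s$. It can be computed after setting $b_s=0$ for $s\in S''$. By (4), the function $\Psi$ then involves only $\Sigma_{S'}$. The base point $\omega(0)$ does not depend on $\Sigma$. So no monomial of this term has an edge between $S'$ and $S''$, and none connects $[r]$.

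In the remaining term, $\omega$ is frozen at $M=0$ and $R_{ts}=Q_{ts}=1$. By (9), the conditional density of $h$ given $x$ is then

$$\varphi_\Sigma\Big(h-\sum_{s<r}b_s\,y_s\,\sigma'(h_s)\sum_{t>s}\Sigma_{st}\mathbf e_t\Big),$$

where $\mathbf e_1,\dots,\mathbf e_r$ is the standard basis of $\mathbb R^r$. Differentiate once in each $b_s$ at $b=0$, and integrate against $u_rx_r=y_r\sigma'(h_r)x_r$. The term equals $\alpha\,\Xi_r(\Sigma)\Phi_r(\Sigma)$, where

$$\Xi_r(\Sigma)=\int_{\mathbb R^r}\prod_{s\le r}\sigma'(h_s)\ \Big[\prod_{s<r}\Big(-\sum_{t>s}\Sigma_{st}\,\partial_{h_t}\Big)\varphi_\Sigma\Big](h)\,dh.$$

Every monomial of $\Xi_r$ joins each $s<r$ to a later time, so it connects $[r]$. The same is then true of every monomial of $\Xi_r\Phi_r$. The coefficients in the statement are therefore exactly the Taylor coefficients of $\alpha\,\Xi_r\Phi_r$, and these lie in $L_r$.

The coefficient of $\Sigma_{12}\Sigma_{23}\cdots\Sigma_{r-1,r}$ in $\Xi_r$ is $\kappa_1\kappa_2^{r-1}\ne0$. If $v$ is orthogonal to all the coefficients of $\Xi_r\Phi_r$, then $\Xi_r\langle\Phi_r,v\rangle\equiv0$ by analyticity. Since $\Xi_r\not\equiv0$, it follows that $\langle\Phi_r,v\rangle\equiv0$, that is, $v\perp L_r$. ∎

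### A.6 Proof of Theorem 3.2

The inclusion $\mathcal L_T\subseteq V$ is (F1). Let $\ell=\dim V$, which we may assume positive.

By Lemma A.3, the space $V$ has a basis $v_1,\dots,v_\ell$ with $v_j\in L_{r_j}$ and $2\le r_1<\dots<r_\ell$. Put $N=\sum_jr_j$, and split $[N]$ into blocks $S_1,\dots,S_\ell$ of sizes $r_1,\dots,r_\ell$. By Lemma A.4 and multilinearity of the determinant, there are monomials $\mu_j$ connecting $S_j$ whose coefficients $v'_j$ in $\partial_{S_j}m(0)$ also form a basis of $V$.

Let $\Delta(b,a)$ be the determinant of the first $\ell$ rows of $M_{T+1}$, in a fixed basis of $V$. It suffices to prove that $\Delta\neq0$.

**Part (i).** Let $T\ge N$ and $b_{tj}=\eta a_j$. Let $P(a,\Sigma)$ be the Taylor coefficient of $\eta^N$ in $\Delta$. By Lemma A.2(b), it is polynomial in $a$ and analytic in $\Sigma\succ0$. We show that $P\not\equiv0$.

Each factor $\eta$ brings a factor $a_j$. So the part of $P$ of degree $N$ in $a$ can be computed from $\Delta(b,0)$. When the second argument is zero, the neurons in (8) decouple, and row $j$ of $M_{T+1}$ is $m(b_{1j},\dots,b_{Tj})$. Let $m_r(\Sigma)$ be the Taylor coefficient of $\eta^r$ in $m(\eta,\dots,\eta)$. The coefficient of $a_1^{r_1}\cdots a_\ell^{r_\ell}$ in $P$ is then

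$$P^*(\Sigma)=\det\big(m_{r_1}(\Sigma),\dots,m_{r_\ell}(\Sigma)\big).$$

The vector $m_r$ is a combination of derivatives of $m$ of order $r$. By Lemma A.2(c), each of its monomials touches at most $r$ times. If a monomial touches a set $S$ of exactly $r$ times, its coefficient in $m_r$ equals its coefficient in $\partial_Sm(0)$.

We compute the coefficient of $\mu=\mu_1\cdots\mu_\ell$ in $P^*$. Consider a factorization $\mu=\mu'_1\cdots\mu'_\ell$ in which $\mu'_j$ occurs in $m_{r_j}$. Since $\mu$ touches $N=\sum r_j$ times, the $\mu'_j$ touch disjoint sets of sizes exactly $r_j$. No edge of $\mu$ joins two of these sets, so each set is a union of blocks. There are $\ell$ nonempty sets and $\ell$ blocks, so each set is a single block. The block sizes are distinct, so $\mu'_j=\mu_j$ for all $j$. The coefficient of $\mu$ is therefore $\det(v'_1,\dots,v'_\ell)\ne0$.

Thus $P$ is a nonzero analytic function on a connected domain, and it is nonzero almost everywhere. Wherever $P\ne0$, the smooth function $\eta\mapsto\Delta$ has a nonzero Taylor coefficient at $0$. So it does not vanish for small $\eta>0$.

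**Part (ii).** Every finite section of $\Sigma$ is positive definite. Otherwise the spectral measure of $\rho$ would be supported on the zeros of a nonzero trigonometric polynomial, and $\rho$ would not tend to $0$.

Take the function $P^*$ for $T=N$. Let $P_0$ be the lowest nonzero homogeneous part of its Taylor series, and let $e_0$ be its degree. We claim that

$$F(\tau)=P_0\Big(\big((\tau_j-\tau_i)^{-\beta}\big)_{i<j}\Big)$$

does not vanish identically on $\{0<\tau_1<\dots<\tau_N\}$.

Indeed, the functions $\prod_{i<j}(\tau_j-\tau_i)^{-\beta e_{ij}}$ continue analytically along all paths in $\mathbb C^N$ that avoid the hyperplanes $\tau_i=\tau_j$. A loop that winds once around one such hyperplane, and around no other, multiplies the function by $\exp(-2\pi\mathrm i\beta e_{ij})$. Since $\beta$ is irrational, distinct arrays $(e_{ij})$ give distinct families of eigenvalues. So these functions are linearly independent, which proves the claim.

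By continuity and homogeneity, $F(\tau)\ne0$ for some integer point $\tau$ of this region. For $S=\{\lambda\tau_1,\dots,\lambda\tau_N\}$ and integer $\lambda\to\infty$,

$$P^*(\Sigma_S)=\lambda^{-\beta e_0}\big(c^{e_0}F(\tau)+o(1)\big).$$

Fix $\lambda$ for which this is nonzero, and let $T\ge\lambda\tau_N$. With $b_{tj}=\eta\gamma_ta_j$, the coefficient of $\eta^N$ in $\Delta$ is a polynomial in $(\gamma,a)$. When $\gamma$ is the indicator of $S$, it equals $P(a,\Sigma_S)$, which is a nonzero polynomial in $a$. So the coefficient is nonzero for almost every $(\gamma,a)$, and we conclude as in part (i).

**The last assertion.** By Lemma A.2(d), for almost every choice of parameters $\Delta$ is analytic in $\eta\in\mathbb R$. It is not identically zero, so its zeros are isolated. ∎

### A.7 Proof of Theorem 3.3

**Part (i).** Let $O_r$ be the rotation about $e$ by the angle $2\arctan(\sqrt{14}\,r^2)$, which lies in $(0,\pi)$ for $r>0$. Decomposing $x$ along $e$ and $e^\perp$, and using $|e|^2=14$, gives

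$$g_{\rm twist}(x)=(1+14|x|^4)^3\,\chi(O_{|x|}x).$$

By unique factorization, the symmetry group $G_\chi$ of $\chi$ consists of the signed permutation matrices whose signs have product $1$. It contains four diagonal matrices $E$, and their sum is zero.

For each such $E$, the map $x\mapsto O_{|x|}^{-1}EO_{|x|}x$ is an isometry of every centered sphere, so it preserves the Gaussian measure. It also preserves $g_{\rm twist}$. The four maps sum to zero, so $\mathbb E[x\mid g_{\rm twist}(x)]=0$. Under exact reuse, (F2) gives $\mathcal L_T=\{0\}$.

Now let $O\in G$. Since $\chi$ is homogeneous, $O_rOO_r^{-1}\in G_\chi$ for all $r>0$. This matrix is continuous in $r$, takes finitely many values, and tends to $O$ as $r\to0$. So $O$ belongs to $G_\chi$ and commutes with $O_r$. It therefore preserves the axis of $O_r$, that is, $Oe=\pm e$. The only signed permutations with this property are $\pm I$, and $-I\notin G_\chi$. Hence $O=I$.

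**Part (ii).** The example rests on a known feature of Clifford systems: a reflection of the base of this Hopf fibration does not lift to an isometry (see Radeschi, 2014). We prove what we need.

For $c=(c_0,\mathbf c)\in\mathbb R\times\mathbb H$, define an operator on $\mathbb H^2$ by

$$J_c(q',q'')=\big(c_0q'+\mathbf c\,q'',\ \bar{\mathbf c}\,q'-c_0q''\big).$$

It is symmetric and traceless, with $J_c^2=|c|^2I$ and $\langle q,J_cq\rangle=\langle c,H(q)\rangle$. Also $|H(q)|=|q|^2$. Let $J_0,\dots,J_4$ correspond to the standard basis, with $\mathbf c=1,\mathrm i,\mathrm j,\mathrm k$ for the last four. As left multiplications, $J_1J_2=\operatorname{diag}(-\mathrm i,\mathrm i)$ and $J_3J_4=\operatorname{diag}(-\mathrm i,-\mathrm i)$. Hence

$$J_1J_2J_3J_4=-J_0.\tag{10}$$

*The fixed space.* The five terms of $g_{\rm Hopf}$ are homogeneous of distinct degrees, so any $O\in G$ preserves each of them. The form $H_0$ is irreducible. Invariance of $sH_0$ therefore forces $O(s,q)=(\epsilon s,O'q)$ with $\epsilon=\pm1$ and $H_0\circ O'=\epsilon H_0$. The other four terms show that $O'$ commutes with $J_1,\dots,J_4$. By (10) it commutes with $J_0$, so $\epsilon=1$. Since $(s,q)\mapsto(s,-q)$ is a symmetry, $V$ is the $s$-axis.

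*Hardness.* Let $x_t=(s_t,q_t)$ be Markovian. For $c\ne0$, let $q^\pm$ denote the projections of $q$ onto the two four-dimensional eigenspaces of $J_c$. Then

$$\langle c,H(q)\rangle=|c|\big(|q^+|^2-|q^-|^2\big),\qquad|q^\pm|^2=\tfrac12\big(|H(q)|\pm\langle c,H(q)\rangle/|c|\big).$$

Given $q_1,\dots,q_t$, the vectors $q^\pm_{t+1}$ are independent isotropic Gaussians with means $\rho_tq_t^\pm$. The laws of their norms depend only on $|q_t^\pm|$. So the conditional characteristic function of $H(q_{t+1})$ at $c$ is a function of $|c|$, $|H(q_t)|$ and $\langle c,H(q_t)\rangle$.

Thus $(H(q_t))_t$ is a Markov chain with $O(5)$-invariant transitions. Its initial law is also invariant, by the same computation with $\rho_t=0$. The process $(s_t)_t$ is symmetric and independent of this chain. So the joint law of $(s_t,H(q_t))_t$ is unchanged when we reverse the signs of all the $s_t$ and all the $H_0(q_t)$. This reversal leaves every label unchanged, so $\mathbb E[s_t\mid y_1,\dots,y_T]=0$.

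The symmetry $q\mapsto-q$ gives $\mathbb E[q_t\mid y_1,\dots,y_T]=0$. Now (F2) applies. ∎

### A.8 Proof of Proposition 3.4

(i) Since $g$ is not even, $C_j\ne0$ for some odd $j$. Take three copies of $C_j$. Join the first two by $(j+1)/2$ contractions, and join each of them to the third by $(j-1)/2$ contractions. This is a loopless diagram with value $C_j^3\ne0$. So $L_3=\mathbb R$, and we can take $\ell=1$ and $N=r_1=3$ in Section A.6.

(ii) For any finite family of integrable functions on an interval, there is a $\pm1$-valued step function orthogonal to all of them (Hobby and Rice, 1965). Apply this on $(0,\infty)$ to the functions $x^je^{-x^2/2}$ with $j<k^\star$, and let $g$ be the odd extension. All Hermite coefficients of $g$ of degree below $k^\star$ vanish.

The generative exponent is the least information exponent of a function of the label. Every function of a binary label is affine, so the generative exponent of $g$ is at least $k^\star$. In particular $\mathbb E[x\mid g(x)]=0$, and (F2) covers fresh and reused batches.

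For $T=2$, every function of the labels is a combination of $1$, $y_1$, $y_2$ and $y_1y_2$. We have $\mathbb E[y_sx_t]=\Sigma_{st}\mathbb E[g(x)x]=0$, and $\mathbb E[y_1y_2x_t]=0$ by oddness. So (F2) applies for every $\Sigma$.

(iii) Take distinct primes $\mathfrak p_0,\dots,\mathfrak p_T$ and put $n_i=\prod_{j\ne i}\mathfrak p_j$. Cut the plane into $T+1$ regions by $T$ concentric circles around the origin. On region $i$, set $g=\operatorname{sign}\cos(n_i\vartheta)$, where $\vartheta$ is the polar angle.

The $n_i$ have no common factor, so $G$ contains no nontrivial rotation. It therefore consists of the identity and the reflection $\vartheta\mapsto-\vartheta$, and $V$ is a line.

Write $g=\sum_ig_i$, with $g_i$ supported on region $i$. Since the labels are binary, every function of $y_1,\dots,y_T$ is a linear combination of products $\prod_{t\in S}g_{i_t}(x_t)$ with $S\subseteq[T]$. Each such product omits some index $j$. It is then invariant under the simultaneous rotation of all the $x_t$ by $2\pi/\mathfrak p_j$. This rotation fixes no nonzero vector, so the product is uncorrelated with every $x_t$. Hence $\mathbb E[x_t\mid y_1,\dots,y_T]=0$, and (F2) concludes. ∎
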